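# Exact Gromov-Wasserstein for Smoothed Low-Rank Costs of Negative Type: Few Local Minima, and Almost-Linear Time on Sampled Points

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank cost matrices make Gromov-Wasserstein (GW) solvers fast, but the fast solvers only promise a stationary point. We show that low rank also brings the exact global optimum within reach, once the costs are slightly perturbed.

Consider Gram matrices, or costs of negative type such as squared Euclidean distances, built from arbitrary $L$-bit clouds of $n$ and $m$ points in fixed dimensions $d$ and $d'$. We perturb only the $d\times d$ and $d'\times d'$ matrices at the core of their factorizations, using a density bounded by $\phi$. Let $d_0=\min(d,d')$. In expectation, the perturbed problem has $O(\phi L^{d_0})$ locally minimal values, and the usual linearization scheme stops after $O(\phi L^{d_0+1})$ steps from any start. An exact global minimizer is found by solving an expected $O(\phi L^{d_0+1})$ linear optimal transport problems.

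If the costs come from squared Euclidean distances or inner products, and one cloud is sampled from a bounded density, the expected total time is $\phi\,(n+m)^{1+o(1)}L^{O(1)}$, with high probability over the sample. The same bounds hold for unperturbed costs when a random bilinear transport cost is added, as in fused GW.

## 1. Introduction

**Fast solvers for Gromov-Wasserstein...** The GW problem (Mémoli, 2011) aligns two weighted point sets using only the costs within each set. The standard method linearizes its quadratic objective, solves an optimal transport (OT) problem, and repeats (Peyré et al., 2016). Scetbon, Peyré and Cuturi (2022) showed that one step takes quadratic time when the costs have low rank. They reached linear time by also constraining the rank of the coupling.

**...come with local guarantees.** The theory for these methods concerns approximate stationarity. Scetbon et al. prove an $O(1/N)$ rate after $N$ steps for their stationarity criterion. For the entropic scheme and costs of negative type, the analysis of Houry et al. (2026) gives a step of length at most $\delta$ within $O(\delta^{-2})$ iterations. Neither result controls the distance to the global optimum. For general costs, computing that optimum is NP-hard (Breitung et al., 2026; Soh, 2026).

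**Global solvers: polynomial in the accuracy.** With low-rank costs, the non-convex part of the objective depends only on a $d\times d'$ cross-moment matrix (Vayer, 2020; Zhang et al., 2024). A grid search over that matrix reaches additive error $\delta$ with $O(\delta^{-dd'/2})$ OT problems. Ryner et al. (2023) and Soubrier et al. (2026) give global solvers that use the same low-dimensional structure. We know of no bound for these solvers that is polylogarithmic in $1/\delta$.

Kelner and Nikolova (2007) studied low-rank quasi-concave minimization in the smoothed framework of Spielman and Teng (2004). They enumerate the vertices of a projected polytope, in polynomial time whose degree grows with the rank.

**Obstacles to exactness.** Two couplings can differ in value by an amount exponentially small in the bit length, so rounding the data to a coarse grid does not identify the optimum. The number of competing solutions can also grow with $n$: two regular $n$-gons already have $2n$ optimal cross-moments. Finally, each linear OT problem has $nm$ variables.

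**Contributions: exact GW at the price of a few linear OT problems.** We work with fixed-rank costs of negative type, and with a random perturbation that has a constant number of parameters (Assumptions 1 and 2). All guarantees concern the perturbed instance and hold in expectation.

- We bound the volume of the nearly stationary cross-moments at every scale, independently of $n$, $m$, the points and the entropic regularization (Theorem 1). This is the main estimate. It implies that there are few local minima and that the standard scheme converges in polylogarithmically many steps.
- We compute an exact global minimizer with a number of OT problems that is polynomial in the bit length of a single input number (Theorem 2). The clouds are arbitrary.
- For costs derived from squared distances or inner products, and one sampled cloud, we implement the whole algorithm in almost-linear time (Theorem 3). This uses the factored couplings $Q\,\mathrm{diag}(1/g)R^T$ of Scetbon et al., with sparse factors in place of thin ones.

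To our knowledge, this is the first almost-linear bound for computing an exact global GW optimum in a smoothed model. Proofs are in the supplementary material.

## 2. Background on Gromov-Wasserstein with Low-Rank Costs

**The problem.** Let $a\in\Delta_n$ and $b\in\Delta_m$ be probability vectors, and let $\Pi_{a,b}$ be their set of couplings. For symmetric cost matrices $A$ and $B$, the GW energy of $P\in\Pi_{a,b}$ is
$$\mathcal Q_{A,B}(P)=\sum_{i,i',j,j'}(A_{ii'}-B_{jj'})^2P_{ij}P_{i'j'}=\mathrm{cst}-2\langle APB,P\rangle .$$
We write $H(P)=-\sum P_{ij}(\log P_{ij}-1)$ for the entropy and $|\cdot|$ for Euclidean and Frobenius norms. The dimensions $d,d'$ are fixed, $k=dd'$ and $d_0=\min(d,d')$. The letter $C$ and the $O(\cdot)$ notation hide constants that depend only on $d,d'$.

**Assumption 1 (costs).** *The rows $x_i$ of $X\in\mathbb R^{n\times d}$ and $y_j$ of $Y\in\mathbb R^{m\times d'}$ have norm at most $1$, and*
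$$A_{ii'}=f_i+f_{i'}-2x_i^T\Sigma x_{i'},\qquad B_{jj'}=h_j+h_{j'}-2y_j^T\Theta y_{j'} .$$
*The cores $\Sigma,\Theta$ are symmetric with eigenvalues in $[1/2,2]$. Either both clouds are centered ($X^Ta=0$ and $Y^Tb=0$), or $f=0$ and $h=0$.*

Squared Euclidean distances correspond to $f_i=|x_i|^2$, $h_j=|y_j|^2$ and identity cores. Gram matrices correspond to $f=0$ and $h=0$, up to a common factor $-2$.

More generally, let $A$ be symmetric, of rank at most $d$, and of negative type, meaning that $v^TAv\le0$ whenever $v^T\mathbf 1=0$. Then $(I-\mathbf 1a^T)A(I-a\mathbf 1^T)=-2XX^T$ for a centered $X$. After rescaling, $A$ therefore has the form above with $\Sigma=I$.

For $\varepsilon\ge0$ and $\Xi\in\mathbb R^{d\times d'}$, we minimize over $\Pi_{a,b}$
$$\mathcal F(P)=\mathcal Q_{A,B}(P)-16\langle X\Xi Y^T,P\rangle-\varepsilon H(P).\tag{1}$$
The case $\Xi=0$, $\varepsilon=0$ is the GW problem itself. A nonzero $\Xi$ gives a fused GW problem (Vayer et al., 2019).

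**Assumption 2 (perturbation).** *The data $X,Y,f,h,a,b,\varepsilon$ are fixed first. Then one of the following holds.*

- ***Core model.** $\Xi=0$, and $(\Sigma,\Theta)$ is random with joint density at most $\phi$.*
- ***Fused model.** Both cores are the identity, and $\Xi$ is random in the unit ball with density at most $\phi$.*

For example, add independent uniform noise in $[-\sigma,\sigma]$ to the upper triangles of identity cores, with $\sigma\le1/(2\max(d,d'))$. Then $\phi=(2\sigma)^{-p}$, where $p=\binom{d+1}2+\binom{d'+1}2$. For Gram matrices, this applies a random linear map close to the identity to each cloud. Note that $\phi\ge1/C$, since the supports are bounded.

**Cross-moments.** Put
$$\Gamma(P)=X^TPY,\qquad \|\Gamma\|_*^2=\langle\Gamma,\Sigma\Gamma\Theta\rangle,\qquad \mathcal T\Gamma=\Sigma\Gamma\Theta+\Xi .$$
Then $|\Gamma(P)|\le1$, we have $|\Gamma|^2/4\le\|\Gamma\|_*^2\le4|\Gamma|^2$, and $\mathcal T$ is $4$-Lipschitz. Expanding $\langle APB,P\rangle$ under Assumption 1 gives $\mathcal F=\mathrm{cst}-16J$, where
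$$J(P)=\tfrac12\|\Gamma(P)\|_*^2+\langle\Xi,\Gamma(P)\rangle+\mathcal R(P),\qquad \mathcal R(P)=\tfrac14f^TPh+\tfrac{\varepsilon}{16}H(P).$$
For $\Lambda\in\mathbb R^{d\times d'}$, let $\mathrm{OT}(\Lambda)$ be the problem of maximizing $\langle\Lambda,\Gamma(P)\rangle+\mathcal R(P)$ over $\Pi_{a,b}$. This is an OT problem, entropic when $\varepsilon>0$. Completing the square gives, for every matrix $\Gamma$,
$$\langle\mathcal T\Gamma,\Gamma(P)\rangle+\mathcal R(P)=J(P)-\tfrac12\|\Gamma(P)-\Gamma\|_*^2+\tfrac12\|\Gamma\|_*^2.\tag{2}$$
A coupling $P$ is *stationary* if it solves $\mathrm{OT}(\mathcal T\Gamma(P))$. Local minimizers of $\mathcal F$ are stationary, because $\mathcal R$ is concave. The standard scheme is
$$P_{t+1}\ \text{ solves }\ \mathrm{OT}(\mathcal T\Gamma(P_t)).\tag{3}$$
For $\Xi=0$ and $\varepsilon>0$, this is the iteration in Algorithms 1 and 2 of Scetbon et al.

**Bit length.** The data *have $L$ bits* if all entries of $X,Y,f,h,a,b$ are multiples of $1/q$ for some integer $q$, and $q$, $n+m$, $|f_i|$, $|h_j|$ are at most $2^L$. A coupling is *integral* if its entries are multiples of $1/q$. Vertices of $\Pi_{a,b}$ are integral, and integral couplings satisfy $\Gamma(P)\in q^{-3}\mathbb Z^{d\times d'}$.

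The $O(1)$ entries of $\Sigma,\Theta,\Xi$ are real numbers. Arithmetic and comparisons involving them have unit cost. They are used only to round $\mathcal T\Gamma$ and to compare the final candidates.

**Plan.** In §3 we show that few matrices $\Gamma$ are nearly fixed by (3). In §4 we search among them by subdivision. In §5 we solve each OT problem in almost-linear time and combine the two bounds.

## 3. The Landscape after Perturbation

**A monotone graph.** Define
$$\mathcal G=\{(\Lambda,\Gamma(P)) : P\text{ solves }\mathrm{OT}(\Lambda)\}.$$
This closed set does not depend on the perturbation. Adding the optimality inequalities for two of its points shows that it is monotone:
$$\langle\Lambda-\Lambda',\Gamma-\Gamma'\rangle\ge0\qquad\text{for all }(\Lambda,\Gamma),(\Lambda',\Gamma')\in\mathcal G .$$
Call $(\Lambda,\Gamma)$ *$r$-close* if some $(\Lambda',\Gamma')\in\mathcal G$ has $|\Lambda-\Lambda'|\le r$ and $|\Gamma-\Gamma'|\le r$. The nearly stationary cross-moments form the random set
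$$\mathcal S_r=\{\Gamma\in\mathbb R^{d\times d'} : (\mathcal T\Gamma,\Gamma)\text{ is $r$-close}\}.$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\varepsilon\ge0$ and $0<r\le1$,*
$$\mathbb E\,\mathrm{vol}(\mathcal S_r)\le C\phi\,r^k\log^{d_0}(2/r).$$
*In the fused model the logarithm can be dropped.*

The fused case follows from the parametrization of monotone sets by Minty (1962). Carlier et al. (2023) use that parametrization for related volume estimates in entropic OT.

The core case is harder. Near matrices with repeated or vanishing singular values, the perturbation barely moves $\Sigma\Gamma\Theta$ in some directions. Symmetric point clouds produce such matrices. In the spirit of the Kac-Rice formula, we bound the probability that a given matrix is nearly stationary, and then integrate. The bound diverges like the inverse of a Vandermonde determinant. That determinant is also a factor in the Jacobian of the singular value decomposition, so the two cancel.

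**Few local minima.** The volume bound limits the number of well-separated stationary cross-moments.

**Proposition 1.** *Let Assumptions 1 and 2 hold.*

1. *If $\varepsilon=0$ and the data have $L$ bits, the local minimizers of $\mathcal F$ have at most $C\phi L^{d_0}$ distinct cross-moments in expectation.*
2. *In the fused model, for any $\varepsilon\ge0$, the stationary couplings have at most $C\phi$ distinct cross-moments in expectation.*

*The same bounds hold for the corresponding numbers of distinct values of $\mathcal F$.*

**Convergence of the standard scheme.** The same estimate controls every trajectory of (3) at once.

**Proposition 2.** *Let Assumptions 1 and 2 hold, with $\varepsilon\ge0$ and $0<\delta\le1$. Consider the largest number, over all runs of (3), of steps with $|\Gamma(P_{t+1})-\Gamma(P_t)|>\delta$. Its expectation is at most $C\phi\log^{d_0+1}(2/\delta)$.*

*If $\varepsilon=0$, the data have $L$ bits and the OT solver returns integral couplings, then (3) reaches an exactly stationary coupling within an expected $C\phi L^{d_0+1}$ steps, even from the worst starting point.*

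## 4. Global Optimization with Few Transport Problems

**A pruning rule.** By (2), one step of (3) from a matrix $\Gamma$ maximizes $J(P)-\frac12\|\Gamma(P)-\Gamma\|_*^2$. If $\Gamma$ is near the cross-moment of a global optimum, this step must be short. We can therefore discard any small cube from whose center the step is long. Theorem 1 shows that few cubes remain.

**Algorithm 1 (Global GW).** *Input:* the instance and a radius $r_{\min}\in(0,1]$.

1. Start with the single cube $[-1,1]^{d\times d'}$ and its circumradius $r=\sqrt k$.
2. For each current cube, with center $\Gamma$:
   - round $\mathcal T\Gamma$ to a dyadic matrix $\Lambda$ with $|\Lambda-\mathcal T\Gamma|\le r$, using $O(\log(2+1/r))$ bits;
   - compute a solution $P$ of $\mathrm{OT}(\Lambda)$;
   - keep the cube and $P$ if $|\Gamma(P)-\Gamma|\le11r$.
3. If $r\le r_{\min}$, return the coupling with the largest $J$ among those just kept.
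4. Otherwise split each kept cube into $2^k$ equal cubes, halve $r$, and go to step 2.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\varepsilon\ge0$, Algorithm 1 returns a coupling $P$ with*
$$\mathcal F(P)\le\min\mathcal F+80\,r_{\min}^2 .$$
*It solves at most $C\phi\log^{d_0+1}(2/r_{\min})$ OT problems in expectation.*

*Suppose also that $\varepsilon=0$, the data have $L$ bits, and the OT solver returns integral couplings. With $r_{\min}=q^{-3}/13$, the output is an exact global minimizer, and the expected number of OT problems is at most $C\phi L^{d_0+1}$.*

The output is correct for every value of the perturbation. Only the running time is random.

## 5. Exact GW in Almost-Linear Time

From now on $\varepsilon=0$. Suppose that $f_i=|x_i|^2$ for all $i$, or that $f=0$. The cost matrix of $\mathrm{OT}(\Lambda)$ then has the form $\langle\xi_i,p_j\rangle$, where
$$\xi_i=(1,x_i,|x_i|^2)\in\mathbb R^{d+2}.$$
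The vectors $p_j$ change at every call and may be degenerate. We therefore place a condition on $X$ alone.

**Sampled points.** For $\kappa\ge1$, call $X$ *$\kappa$-spread* if every polynomial $\psi$ of degree at most $4$ satisfies
$$\#\{i:\psi(x_i)\le0\}\le\kappa\big(1+n\,\mathrm{vol}\{x:|x|\le1,\ \psi(x)\le0\}\big).$$

**Proposition 3.** *Draw $n\le2^L$ independent points from densities bounded by $\rho$ on the ball of radius $1/2$. Round their coordinates toward zero to multiples of $2^{-L}$. With probability at least $1-2^{-L}$, all translates of this cloud by vectors of norm at most $1/2$ are $C(\rho+L)$-spread.*

In particular, centering the cloud preserves the conclusion.

**Covering reduced costs by rectangles.** For feasible dual potentials, the reduced costs have the form $s_{ij}=\langle\xi_i,p_j\rangle-u_i\ge0$, where the column potential is absorbed in $p_j$. A *cover at level $t$* is a family of rectangles $I\times G\subset[n]\times[m]$, with disjoint column sets $G$, such that:

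- every pair with $s_{ij}\le t$ is covered;
- every covered pair has $s_{ij}\le2t$.

The single rectangle $[n]\times[m]$ is a cover at any level $t\ge\max s_{ij}$. Algorithm 2 passes from level $t$ to level $t/2$. We write $\ell$ for the total number of levels.

**Algorithm 2 (Splitting a rectangle $I\times G$ of level $t$).**

1. Choose pivot rows $i_1,i_2,\ldots\in I$ greedily. Each maximizes the distance from $\xi_i$ to the span of the previous pivots. Stop when they span all $\xi_i$ with $i\in I$. *Cost $O(|I|)$.*
2. Take a grid of mesh $t/2^{d+4}$. Shift each coordinate independently by a uniform choice among $\ell$ equally spaced offsets. Group the columns $j\in G$ by the cell containing $(s_{i_1j},s_{i_2j},\ldots)$. *Cost $O(|G|)$.*
3. For each group $G'$, pick $j_0\in G'$ and put $I'=\{i\in I:s_{ij_0}\le3t/4\}$. Output $I'\times G'$ if $I'$ is nonempty. *Cost $O(|I|)$ per group.*

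**Proposition 4.** *Let $X$ be $\kappa$-spread, and let $s_{ij}=\langle\xi_i,p_j\rangle-u_i\in[0,2^{\ell-3}]$ with arbitrary $p_j,u_i$. Repeated use of Algorithm 2 produces covers at all levels $t=2^{\ell-3},\ldots,1/2,1/4$. The total size $\sum(|I|+|G|)$ and the number of arithmetic operations are at most*
$$C\kappa\,\ell^{d+3}(n+m)\log(2n)$$
*in expectation.*

The proof adapts the Macbeath-region argument for covering the caps of a convex body (Ewald et al., 1970; Bárány and Larman, 1988) to points on a paraboloid.

**Sparse factored couplings.** Give each rectangle a hub, with edges from its rows and to its columns. A flow on this network is a triple $(Q,R,g)$ with
$$Q\mathbf 1=a,\qquad R\mathbf 1=b,\qquad Q^T\mathbf 1=R^T\mathbf 1=g .$$
After unused hubs are removed, it represents the coupling $Q\,\mathrm{diag}(1/g)R^T$. One minimum-cost flow on this network closes a quarter of the gap between the current dual value and the optimum. Replacing bicliques by hubs goes back to Feder and Motwani (1995), and Cabello et al. (2024) combine it with fast flow algorithms. The outer loop is a form of cost scaling (Gabow and Tarjan, 1989).

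**Theorem 3.** *Let Assumptions 1 and 2 hold, with $\varepsilon=0$ and $L$-bit data. An exact global minimizer of $\mathcal F$, given by its nonzero entries, can be computed in expected time:*

1. *$\phi\,(nm)^{1+o(1)}L^{O(1)}$ for arbitrary clouds;*
2. *$\phi\,\kappa\,(n+m)^{1+o(1)}L^{O(1)}$ if $X$ is $\kappa$-spread and either $f=0$ or $f_i=|x_i|^2$ for all $i$.*

In the second case, take $X$ sampled from a bounded density, $L$ polylogarithmic in $n+m$, and a noise level $\sigma=(n+m)^{-o(1)}$. The expected time is then $(n+m)^{1+o(1)}$, with high probability over the sample.

**Discussion.** In the smoothed sense, the non-convexity of GW with fixed-rank costs of negative type adds only a factor $\phi L^{O(1)}$ to the cost of linear OT. The results have three limitations.

- The constants and the exponent of $L$ grow with the dimensions, and Theorem 3 uses a theoretical flow algorithm. We report no experiments.
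- We solve the perturbed instance. In the core model $f$ and $h$ stay fixed, so a perturbed squared-distance matrix need not be a distance matrix. Exact squared-distance matrices are covered only through the fused model. Applying a linear map to the points and recomputing their distances is a different perturbation, for which we prove nothing. On the line, it only rescales the non-constant part of the GW energy.
- The proof of Theorem 1 uses positive definite cores, so it does not cover general indefinite low-rank costs.

## References

- Bárány, I., Larman, D. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 1988.
- Breitung, J., Gervens, T., Pörzgen, J. Graph distortion distances, Gromov-Hausdorff and the hardness of Gromov-Wasserstein. arXiv:2610.16926, 2026.
- Cabello, S., Cheng, S.-W., Cheong, O., Knauer, C. Geometric matching and bottleneck problems. *SoCG*, 2024.
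- Carlier, G., Pegon, P., Tamanini, L. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE*, 2023.
- Chen, L., Kyng, R., Liu, Y. P., Peng, R., Probst Gutenberg, M., Sachdeva, S. Maximum flow and minimum-cost flow in almost-linear time. arXiv:2203.00671, 2022.
- Ewald, G., Larman, D., Rogers, C. A. The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika*, 1970.
- Feder, T., Motwani, R. Clique partitions, graph compression and speeding-up algorithms. *JCSS*, 1995.
- Gabow, H., Tarjan, R. Faster scaling algorithms for network problems. *SIAM J. Comput.*, 1989.
- Houry, G., Feydy, J., Vialard, F.-X. Gromov-Wasserstein at scale, beyond squared norms. arXiv:2602.06658, 2026.
- Kelner, J., Nikolova, E. On the hardness and smoothed complexity of quasi-concave minimization. *FOCS*, 2007.
- Mémoli, F. Gromov-Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 2011.
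- Minty, G. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
- Muirhead, R. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
- Peyré, G., Cuturi, M., Solomon, J. Gromov-Wasserstein averaging of kernel and distance matrices. *ICML*, 2016.
- Ryner, M., Kronqvist, J., Karlsson, J. Globally solving the Gromov-Wasserstein problem for point clouds in low dimensional Euclidean spaces. arXiv:2307.09057, 2023.
- Scetbon, M., Peyré, G., Cuturi, M. Linear-time Gromov Wasserstein distances using low rank couplings and costs. *ICML*, 2022. arXiv:2106.01128.
- Soh, Y. S. A note on the NP-hardness on quadratic optimization over doubly stochastic matrices and the Gromov-Wasserstein problem. arXiv:2611.00479, 2026.
- Soubrier, C., Woollard, G., Warren, A., Dao Duc, K. Beyond Procrustes distances: a multilinear Gromov-Wasserstein distance capturing chirality. arXiv:2608.27774, 2026.
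- Spielman, D., Teng, S.-H. Smoothed analysis of algorithms. *J. ACM*, 2004.
- Vayer, T. *A contribution to optimal transport on incomparable spaces*. PhD thesis, 2020.
- Vayer, T., Chapel, L., Flamary, R., Tavenard, R., Courty, N. Optimal transport for structured data with application on graphs. *ICML*, 2019.
- Wongkew, R. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 1993.
- Zhang, Z., Goldfeld, Z., Mroueh, Y., Sriperumbudur, B. Gromov-Wasserstein distances: entropic regularization, duality and sample complexity. *Ann. Statist.*, 2024.

# Supplementary material

## A. Proofs

### A.1 Proof of Theorem 1

If two $r$-close pairs differ by $(\Delta\Lambda,\Delta\Gamma)$, monotonicity of $\mathcal G$ gives
$$\langle\Delta\Lambda,\Delta\Gamma\rangle\ge-2r\,(|\Delta\Lambda|+|\Delta\Gamma|)-4r^2.\tag{4}$$
Also, every $\Gamma\in\mathcal S_r$ has $|\Gamma|\le1+r\le2$.

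**Fused model.** Change variables from $(\Gamma,\Xi)$ to $(\Gamma,Z)$, where $Z=2\Gamma+\Xi$. The Jacobian is $1$, and $|Z|\le5$. The condition $\Gamma\in\mathcal S_r$ says that $(Z-\Gamma,\Gamma)$ is $r$-close. For fixed $Z$, two such pairs have $\Delta\Lambda=-\Delta\Gamma$, so (4) gives $|\Delta\Gamma|\le5r$. Integrating over $\Gamma$ and then $Z$ gives $\mathbb E\,\mathrm{vol}(\mathcal S_r)\le C\phi r^k$.

**Core model.** By transposition, assume $d\le d'$.

*Step 1: passing to a group.* An element $\omega=(S,T)$ of $GL_d\times GL_{d'}$ acts on matrices by $\omega M=SMT^T$. Its adjoint is $\omega^*M=S^TMT$. If $\Sigma=S^TS$ and $\Theta=T^TT$, then $\mathcal T=\omega^*\omega$.

Let $\mu$ be Haar measure on this group. Let $\Omega$ be the compact set where all singular values of $S$ and $T$ lie in $[2^{-1/2},2^{1/2}]$. The map $\omega\mapsto(S^TS,T^TT)$ sends $\mu$ to a constant multiple of
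$$(\det\Sigma)^{-(d+1)/2}(\det\Theta)^{-(d'+1)/2}\,d\Sigma\,d\Theta$$
(Muirhead, 1982, Ch. 2). This density is bounded below on the allowed cores. Substituting $\Gamma=\omega^{-1}M$, whose Jacobian is bounded on $\Omega$, we obtain
$$\mathbb E\,\mathrm{vol}(\mathcal S_r)\le C\phi\int_{|M|\le4}\mu(\Omega_M)\,dM,\tag{5}$$
where
$$\Omega_M=\{\omega\in\Omega:(\omega^*M,\omega^{-1}M)\text{ is $r$-close}\}.$$
Write $M=UD$, where $U\in O(d)\times O(d')$ and $D$ is the $d\times d'$ diagonal matrix of singular values $s_1,\ldots,s_d$. Then $\Omega_M=U\Omega_D$, so $\mu(\Omega_M)=\mu(\Omega_D)$.

*Step 2: orthogonal directions.* For symmetric $E,F$, the operator $\mathcal LM=EM+MF$ is self-adjoint, and $e^{\tau\mathcal L}$ is the action of $(e^{\tau E},e^{\tau F})$. Let $e_{ij}$ denote matrix units of the appropriate size, and put $e_{ij}^+=e_{ij}+e_{ji}$. We use the following $k$ operators.

| Indices | $(E,F)$ | $\mathcal LD$ |
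|---|---|---|
| $i\le d$ | $(e_{ii},0)$ | $s_ie_{ii}$ |
| $i<j\le d$ | $(e_{ij}^+,e_{ij}^+)$ | $(s_i+s_j)(e_{ij}+e_{ji})$ |
| $i<j\le d$ | $(e_{ij}^+,-e_{ij}^+)$ | $(s_j-s_i)(e_{ij}-e_{ji})$ |
| $i\le d<j\le d'$ | $(0,e_{ij}^+)$ | $s_ie_{ij}$ |

Each operator has norm at most $2$, and the matrices in the last column are pairwise orthogonal. Number the operators $\mathcal L_1,\ldots,\mathcal L_k$ so that the weights $w_\nu=|\mathcal L_\nu D|$ are nondecreasing.

For a small constant $\delta_0$ and $\tau\in[-\delta_0,\delta_0]^k$, define
$$\gamma(\tau)=e^{\tau_1\mathcal L_1}\cdots e^{\tau_k\mathcal L_k},\qquad \pi(\tau)=e^{\tau_k\mathcal L_k}\cdots e^{\tau_1\mathcal L_1}D .$$
We regard $\gamma(\tau)$ as a group element. Then $\gamma(\tau)^*D=\pi(\tau)$ and $\gamma(\tau)^{-1}D=\pi(-\tau)$.

We have $|(e^{\tau_\nu\mathcal L_\nu}-I)D|\le C\delta_0w_\nu$ for every $\nu$. Telescoping, and using the ordering of the weights, gives
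$$|e^{\tau_{\nu-1}\mathcal L_{\nu-1}}\cdots e^{\tau_1\mathcal L_1}D-D|\le C\delta_0w_\nu .$$
Since
$$\partial_\nu\pi(\tau)=e^{\tau_k\mathcal L_k}\cdots e^{\tau_\nu\mathcal L_\nu}\,\mathcal L_\nu\,e^{\tau_{\nu-1}\mathcal L_{\nu-1}}\cdots e^{\tau_1\mathcal L_1}D,$$
it follows that
$$|\partial_\nu\pi(\tau)-\mathcal L_\nu D|\le C\delta_0w_\nu.\tag{6}$$
Thus the error in each direction is small relative to that direction's own weight.

For $\tau,\tau'$ in the cube, let $z=\sum_\nu(\tau_\nu-\tau'_\nu)\mathcal L_\nu D$. By orthogonality, $|z|^2=\sum_\nu w_\nu^2(\tau_\nu-\tau'_\nu)^2$. Integrate (6) along segments and apply Cauchy-Schwarz. If $\delta_0$ is small enough in terms of $d,d'$, then
$$|\pi(\tau)-\pi(\tau')-z|\le|z|/4,\qquad|\pi(-\tau)-\pi(-\tau')+z|\le|z|/4.\tag{7}$$

*Step 3: each slice meets $\Omega_D$ in a small set.* Fix a group element $\omega_0$, and suppose that $\gamma(\tau)\omega_0$ and $\gamma(\tau')\omega_0$ both lie in $\Omega_D$. Then $\omega_0$ lies in a compact set $\Omega'$ that depends only on $d,d'$. The two associated $r$-close pairs differ by
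$$\Delta\Lambda=\omega_0^*\big(\pi(\tau)-\pi(\tau')\big),\qquad\Delta\Gamma=\omega_0^{-1}\big(\pi(-\tau)-\pi(-\tau')\big).$$
The operator $\omega_0$ cancels in their inner product. By (7),
$$\langle\Delta\Lambda,\Delta\Gamma\rangle\le-\tfrac7{16}|z|^2,\qquad|\Delta\Lambda|+|\Delta\Gamma|\le C|z| .$$
With (4), this gives $|z|\le Cr$, and hence $w_\nu|\tau_\nu-\tau'_\nu|\le Cr$ for every $\nu$. Therefore
$$\mathrm{vol}\{\tau:\gamma(\tau)\omega_0\in\Omega_D\}\le C\prod_\nu\min(1,r/w_\nu),$$
and this set is empty unless $\omega_0\in\Omega'$. By Fubini and left invariance, the integral of the left side against $d\mu(\omega_0)$ equals $(2\delta_0)^k\mu(\Omega_D)$. So
$$\mu(\Omega_D)\le C\prod_\nu\min(1,r/w_\nu).\tag{8}$$

*Step 4: cancellation.* Put
$$V(s)=\prod_{i<j}|s_i^2-s_j^2|\ \prod_is_i^{d'-d}.$$
The product of the $k-d$ weights from the last three rows of the table is a constant multiple of $V(s)$. Thus, for almost every $s$, (8) gives
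$$\mu(\Omega_D)\le\frac{Cr^{k-d}}{V(s)}\prod_{i=1}^d\min(1,r/s_i).$$
Lebesgue measure on $\mathbb R^{d\times d'}$ induces a constant multiple of $V(s)\,ds$ on the singular values (Muirhead, 1982, Chs. 2–3). Hence (5) becomes
$$\mathbb E\,\mathrm{vol}(\mathcal S_r)\le C\phi\,r^{k-d}\Big(\int_0^4\min(1,r/s)\,ds\Big)^d\le C\phi\,r^k\log^d(2/r).\qquad\blacksquare$$

**A packing bound.** Set $N(r)=\mathrm{vol}(\mathcal S_{5r})/r^k$. Since $\mathcal T$ is $4$-Lipschitz, the ball of radius $r$ around any point of $\mathcal S_r$ lies in $\mathcal S_{5r}$. Comparing volumes gives the following, for every $\lambda\ge1$:
$$\text{a subset of $\mathcal S_r$ with pairwise distances at least $r/\lambda$ has at most $C\lambda^kN(r)$ points.}\tag{9}$$
When $5r>1$, we have $N(r)\le C$, because $\mathcal S_{5r}$ lies in the ball of radius $1+5r$. Together with Theorem 1, this gives
$$\mathbb E\,N(r)\le C\phi\log^{d_0}(2+1/r)\qquad\text{for all }r>0,\tag{10}$$
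with no logarithm in the fused model.

### A.2 Proof of Proposition 1

The cross-moment of a stationary coupling lies in $\mathcal S_r$ for every $r>0$. Two stationary couplings with the same cross-moment solve the same OT problem. They therefore have the same value of $\mathcal R$, and so of $\mathcal F$. It suffices to count cross-moments.

1. Let $P$ be a local minimizer, and consider the face of $\Pi_{a,b}$ that contains $P$ in its relative interior. The second derivative of $J$ along a direction $\Delta$ of that face is $\|X^T\Delta Y\|_*^2$. Local maximality of $J$ forces it to vanish. So $\Gamma(\cdot)$ is constant on the face, and $\Gamma(P)$ is the cross-moment of a vertex. Distinct such matrices are at least $q^{-3}$ apart. Apply (9) and (10) with $r=q^{-3}$.

2. Any finite set of stationary cross-moments is $r$-separated for all small $r$. By (9), their total number is at most $C\liminf_{j\to\infty}N(2^{-j})$. Apply Fatou's lemma and (10). $\blacksquare$

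### A.3 Proof of Proposition 2

Write $\Gamma_t=\Gamma(P_t)$ and $\delta_t=|\Gamma_{t+1}-\Gamma_t|\le2$. By (2), every coupling $P$ satisfies
$$J(P)-\tfrac12\|\Gamma(P)-\Gamma_t\|_*^2\le J(P_{t+1})-\tfrac12\|\Gamma_{t+1}-\Gamma_t\|_*^2.\tag{11}$$
Taking $P=P_t$ gives $J(P_{t+1})\ge J(P_t)+\delta_t^2/8$.

Fix $r$, and call $t$ an *$r$-step* if $r/2<\delta_t\le r$. Since $(\mathcal T\Gamma_t,\Gamma_{t+1})\in\mathcal G$, every $r$-step has $\Gamma_t\in\mathcal S_r$. By (9), the set $\mathcal S_r$ is covered by $CN(r)$ balls of radius $r$.

Let $t<t'$ be $r$-steps with $\Gamma_t$ and $\Gamma_{t'}$ in the same ball. Then $|\Gamma_{t'+1}-\Gamma_t|\le3r$, and (11) with $P=P_{t'+1}$ gives
$$J(P_{t'+1})-J(P_{t+1})\le18r^2 .$$
The value of $J$ never decreases, and each $r$-step raises it by more than $r^2/32$. So each ball accounts for at most $577$ of the $r$-steps. Every run therefore has at most $CN(r)$ of them. Summing (10) over the dyadic radii $r=2,1,1/2,\ldots$ that exceed $\delta$ proves the first claim.

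With integral couplings and $t\ge1$, either $\delta_t=0$ or $\delta_t\ge q^{-3}$. If $\delta_t=0$, then $P_{t+1}$ is stationary. The second claim follows by taking $\delta=q^{-3}/2$. $\blacksquare$

### A.4 Proof of Theorem 2

**Correctness.** Let $P^\star$ maximize $J$, and put $\Gamma^\star=\Gamma(P^\star)$. Consider a current cube that contains $\Gamma^\star$. Let $\Gamma$ be its center, let $P$ be the computed coupling, and put $z=|\Gamma(P)-\Gamma|$. Optimality of $P$ for $\mathrm{OT}(\Lambda)$, together with (2), gives
$$J(P^\star)-J(P)+\tfrac12\|\Gamma(P)-\Gamma\|_*^2\le\tfrac12\|\Gamma^\star-\Gamma\|_*^2+\langle\Lambda-\mathcal T\Gamma,\ \Gamma(P)-\Gamma^\star\rangle .$$
Since $|\Gamma^\star-\Gamma|\le r$ and $|\Lambda-\mathcal T\Gamma|\le r$, we get
$$0\le J(P^\star)-J(P)\le3r^2+rz-z^2/8 .$$
It follows that $z\le(4+\sqrt{40})r<11r$ and $J(P^\star)-J(P)\le5r^2$. So a cube containing $\Gamma^\star$ is kept at every level, and the final error in $\mathcal F$ is at most $80r_{\min}^2$.

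**Exactness.** If $\varepsilon=0$, then $J$ is convex, so we can take $P^\star$ to be a vertex. At the last level, $|\Gamma(P)-\Gamma^\star|\le12r<q^{-3}$. Both couplings are integral, so $\Gamma(P)=\Gamma^\star$. Optimality of $P$ for $\mathrm{OT}(\Lambda)$ now gives $\mathcal R(P)\ge\mathcal R(P^\star)$. Hence $J(P)=J(P^\star)$.

**Number of calls.** The centers kept at radius $r$ lie in $\mathcal S_{11r}$ and are at least $2r/\sqrt k$ apart. By (9), there are at most $CN(11r)$ of them, whichever solutions the OT solver returns. Each causes $2^k$ calls at the next level. There are $O(\log(2/r_{\min}))$ levels, and (10) concludes the proof. $\blacksquare$

### A.5 Proof of Proposition 3

The rounded points lie in a grid with at most $2^{CL}$ elements. Sublevel sets of quartic polynomials have VC dimension at most $C$. By the Sauer-Shelah lemma, they cut out at most $2^{CL}$ subsets of that grid.

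For one such subset, let $\mu_0$ be the expected number of rounded points in it. The count $W$ is a sum of independent indicators, so
$$\Pr(W>2\mu_0+\lambda)\le e^{(e-1)\mu_0-2\mu_0-\lambda}\le e^{-\lambda}.$$
By a union bound, with probability at least $1-2^{-L}$ all these subsets satisfy $W\le2\mu_0+CL$.

Let $\psi$ be a nonzero polynomial of degree at most $4$; the zero polynomial is trivial. A rounded point lies in $\{\psi\le0\}$ only if the original point lies in that set, or within $\sqrt d\,2^{-L}$ of $\{\psi=0\}$. The $\delta$-neighborhood of the zero set of a nonzero polynomial of bounded degree meets the unit ball in volume at most $C\delta$ (Wongkew, 1993). Since $n\le2^L$,
$$\mu_0\le\rho\big(n\,\mathrm{vol}\{|x|\le1/2,\ \psi(x)\le0\}+C\big).$$
The class of sublevel sets is invariant under translation, and each allowed translate of the small ball lies in the unit ball. This proves the claim. $\blacksquare$

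### A.6 Proof of Proposition 4

**Step 1: the output is a cover.** Express the vectors $\xi_i$, $i\in I$, in the Gram-Schmidt basis of the pivots. By the greedy choice, the $\nu$-th coordinate of each is at most that of $\xi_{i_\nu}$ in absolute value. Back substitution gives $\xi_i=\sum_\nu\beta_\nu\xi_{i_\nu}$ with $|\beta_\nu|\le1+\sum_{\nu'>\nu}|\beta_{\nu'}|$. Hence $\sum_\nu|\beta_\nu|\le2^{d+2}$.

The difference $s_{ij}-s_{ij'}=\langle\xi_i,p_j-p_{j'}\rangle$ is linear in $\xi_i$. So two columns of one group satisfy $|s_{ij}-s_{ij'}|\le t/4$ for all $i\in I$.

If $j\in G'$ and $s_{ij}\le t/2$, then $i\in I$ and $s_{ij_0}\le3t/4$, so $i\in I'$. Conversely, every pair in $I'\times G'$ has $s_{ij}\le t$. The output is therefore a cover at level $t/2$.

All pivot values lie in $[0,2t]$, so there are at most $C$ groups. Splitting a rectangle thus takes $O(|I|+|G|)$ operations. The column sets have total size at most $m$ per level. It remains to bound $\sum|I|$ at one fixed level $t$.

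**Step 2: reduction to separated columns.** Define a pseudometric on columns by
$$\mathrm{dist}(j,j')=\max_i\Big|\log\frac{s_{ij}+t}{s_{ij'}+t}\Big| .$$
Choose a maximal set $\mathcal C$ of columns with pairwise distances greater than $1/\ell$. Assign every column to a center $c\in\mathcal C$ within distance $1/\ell$, and let $K_c$ be the resulting cluster. These objects are used only in the analysis and do not depend on the random shifts.

Let $I\times G$ be a rectangle at a level $t'>t$. For $i\in I$ and $j,j'\in G\cap K_c$,
$$|s_{ij}-s_{ij'}|\le(e^{2/\ell}-1)\,3t'\le Ct'/\ell .$$
In one coordinate, an interval of length $w$ meets at most $1+w/\text{mesh}+1/\ell$ cells in expectation. So, conditionally on this rectangle, the expected number of its children that meet $K_c$ is at most $(1+C/\ell)^{d+2}$. There are at most $\ell$ levels. Hence the expected number of level-$t$ rectangles whose columns meet $K_c$ is at most $C$.

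Put $T=8t$ and $I_c=\{i:s_{ic}\le T\}$. A row $i$ of such a rectangle has $s_{ij}\le2t$ for some $j\in K_c$. Then $s_{ic}\le(3e-1)t\le T$, so $i\in I_c$. It therefore suffices to prove
$$\sum_{c\in\mathcal C}|I_c|\le C\kappa\big(m+\ell^{d+2}n\log(2n)\big).\tag{12}$$
We discard the centers for which $I_c$ is empty.

**Step 3: convex bodies with bounded overlap.** Put $z_i=(x_i,|x_i|^2)\in\mathbb R^{d+1}$, and let $\mathcal K$ be the convex hull of these points. For $z\in\mathcal K$, define
$$\bar s_c(z)=\min\Big\{\sum_i\lambda_is_{ic}:\lambda\in\Delta_n,\ \sum_i\lambda_iz_i=z\Big\},\qquad S_c=\{z\in\mathcal K:\bar s_c(z)\le2T\}.$$
The function $\bar s_c$ is convex and nonnegative, and $S_c$ contains $z_i$ for all $i\in I_c$. The difference $s_{ic'}-s_{ic}$ is an affine function of $z_i$, and $\bar s_{c'}-\bar s_c$ equals that affine function on $\mathcal K$.

If $S_c$ has empty interior, the points $x_i$ with $i\in I_c$ lie in the zero set of a nonzero polynomial of degree at most $2$. The spread condition, applied to its square, gives $|I_c|\le\kappa$. These centers contribute at most $\kappa m$ to (12).

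For every other center, John's theorem gives a point $o_c$ and an origin-symmetric ellipsoid $E_c$ with
$$o_c+E_c\subset S_c\subset o_c+(d+1)E_c .$$
Put $M_c=o_c+\frac12E_c$.

*Claim: if $M_c$ and $M_{c'}$ share a point $z$, then $\mathrm{dist}(c,c')\le C$.*

Let $\alpha=\bar s_{c'}-\bar s_c$. We have $\alpha(z)\le2T$, and $\alpha\ge-2T$ on $S_c\supset z+\frac12E_c$. Since $E_c$ is symmetric, the linear part of $\alpha$ is at most $8T$ in absolute value on $E_c$. It is therefore at most $CT$ on $S_c-S_c$.

Fix any row $i$ and any $i_0\in I_c$, and put $\lambda=T/(s_{ic}+T)$. By convexity, both $z_{i_0}$ and $z_{i_0}+\lambda(z_i-z_{i_0})$ lie in $S_c$. So $\alpha(z_{i_0})\le CT$, and
$$s_{ic'}-s_{ic}=\alpha(z_i)\le\alpha(z_{i_0})+CT/\lambda\le C(s_{ic}+t).$$
Exchanging $c$ and $c'$ proves the claim.

Now fix $c$, and consider the centers $c'$ with $\mathrm{dist}(c,c')\le C$. The vectors $\big((s_{ic'}+t)/(s_{ic}+t)\big)_{i\le n}$ lie in an affine space of dimension at most $d+2$. Their entries lie in $[1/C,C]$, and they are at least $1/(C\ell)$ apart in the supremum norm. By volume comparison, there are at most $C\ell^{d+2}$ of them. Therefore
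$$\text{every point of $\mathbb R^{d+1}$ lies in at most $C\ell^{d+2}$ of the sets $M_c$.}\tag{13}$$

**Step 4: counting rows.** Let
$$U_c=\{x:|x|\le1,\ (x,|x|^2)\in o_c+(d+1)E_c\}.$$
This is a quartic sublevel set within the unit ball, so $|I_c|\le\kappa(1+n\,\mathrm{vol}\,U_c)$.

Define $\eta(x,y)=y-|x|^2$, the height above the paraboloid. It is concave and takes values in $[0,1]$ on $\mathcal K$. Put $\eta_c=\eta(o_c)>0$. For $v=(v',v'')\in E_c$, with $v'\in\mathbb R^d$,
$$\eta(o_c+v)+\eta(o_c-v)=2\eta_c-2|v'|^2 .$$
Both terms on the left are nonnegative. Hence $|v'|^2\le\eta_c$, and $\eta\le2\eta_c$ on $o_c+E_c$. By concavity, $\eta\ge\eta_c/2$ on $M_c$.

If $\eta_c\le n^{-2}$, then $U_c$ lies in a ball of radius $(d+1)/n$, so $|I_c|\le C\kappa$. These centers contribute at most $C\kappa m$.

Otherwise, consider the map
$$(\lambda,x)\mapsto o_c+\lambda\big((x,|x|^2)-o_c\big),\qquad\lambda\in(0,1],\ x\in U_c .$$
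It is injective, because a ray from an interior point of a convex set meets the boundary at most once. Its image lies in $o_c+(d+1)E_c$. Its Jacobian has absolute value $\lambda^d(\eta_c+|x-o_c'|^2)$, where $o_c'$ denotes the first $d$ coordinates of $o_c$. It follows that
$$\mathrm{vol}\,U_c\le\frac{C\,\mathrm{vol}\,M_c}{\eta_c}\le C\int_{M_c}\frac{dz}{\eta(z)} .$$
These sets $M_c$ lie in $\mathcal K\cap\{\eta\ge1/(2n^2)\}$. By (13), the sum over the remaining centers satisfies
$$\sum_c\mathrm{vol}\,U_c\le C\ell^{d+2}\int_{|x|\le1}\int_{1/(2n^2)}^1\frac{d\eta}{\eta}\,dx\le C\ell^{d+2}\log(2n).$$
This proves (12). Summing over the $\ell$ levels proves the proposition. $\blacksquare$

### A.7 Proof of Theorem 3

**Flow algorithm.** We use the following result of Chen et al. (2022, Theorem 1.1 and Appendix D). Consider a directed graph with $M$ edges, integer demands and capacities bounded by $U$, and integer costs bounded by $K$. An integral minimum-cost flow can be computed with high probability in time $M^{1+o(1)}\log U\log K$. Shortest paths with possibly negative integer lengths bounded by $K$ take time $M^{1+o(1)}\log K$.

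Shortest distances in the residual graph, from a source joined to every vertex at cost zero, give optimal integer potentials. A flow and its potentials can be checked with $O(M)$ operations. By repetition, we always obtain a correct pair within the same expected time.

By Theorem 2, it suffices to bound the expected time of one integral solve of $\mathrm{OT}(\Lambda)$, where $\Lambda$ has $O(L)$ bits. The bound on the number of calls in §A.4 depends only on the perturbation, so the two expected bounds multiply. Part 1 follows by running the flow algorithm on the complete bipartite graph.

**One round for part 2.** Rescale the costs to integers $c_{ij}$ of magnitude $2^{O(L)}$. We maintain integer potentials with $s_{ij}=c_{ij}-u_i-v_j\ge0$, starting from $v=0$ and a sufficiently negative constant $u$. Let
$$\mathrm{gap}=\min_{P\in\Pi_{a,b}}\langle s,P\rangle .$$
This is a nonnegative multiple of $1/q$, and initially at most $2^{O(L)}$.

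Build the covers of Proposition 4. Create one hub for each rectangle at level $t=1/4$ and at each level $t\ge1$. The price of sending a unit through a hub is $0$ if $t=1/4$, and $\lceil t/2\rceil$ otherwise. Since $s$ is integer-valued:

- every pair $(i,j)$ is joined through some hub of price at most $s_{ij}$;
- every hub joining $i$ to $j$ has price at least $s_{ij}/4$.

Compute a minimum-cost flow from $a$ to $b$, working in units of $1/q$ and with capacities that exceed the total supply. Let $v_0$ be its cost. Decomposing the flow into paths gives a coupling $P$ with $\langle s,P\rangle\le4v_0$. Hence $v_0\ge\mathrm{gap}/4$.

The optimal potentials give integer vectors $u',v'$ with $\langle a,u'\rangle+\langle b,v'\rangle=v_0$. Each $u_i'+v_j'$ is at most the price of any hub joining $i$ to $j$, and therefore at most $s_{ij}$. So $(u+u',v+v')$ is again feasible, and its gap is
$$\mathrm{gap}-v_0\le\tfrac34\,\mathrm{gap}.$$

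**Termination and cost.** After $O(L)$ rounds the gap is zero. The next flow has cost zero, so it uses only rectangles on which $s=0$. At each hub, pair the incoming and outgoing integer amounts greedily. This produces an integral optimal coupling, using a number of operations linear in the size of the network.

A simple residual path visits $O(n+m)$ vertices, since no two hubs are adjacent. Each round therefore multiplies an explicit upper bound on $\max s_{ij}$ by $O(n+m)$. All numbers have $O(L^2)$ bits, and we can take $\ell=O(L^2)$.

By Proposition 4, each network has expected size $\kappa(n+m)L^{O(1)}$. Its size never exceeds $2\ell nm$, so the factor $M^{o(1)}$ in the flow bound is at most $(n+m)^{o(1)}L^{O(1)}$. One OT problem thus takes expected time $\kappa(n+m)^{1+o(1)}L^{O(1)}$. The values $\Gamma(P)$ and $J(P)$ are computed from the sparse coupling within the same bound. Multiplying by the $C\phi L^{d_0+1}$ expected calls proves part 2. $\blacksquare$
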